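# The size of a critic needed for a closed-loop stability guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The actor-critic method of Osinenko, Beckenbach, Göhrt and Streif (2020) guarantees practical stability if its critic can reproduce a given control Lyapunov function (CLF). This work studies how far that requirement can be relaxed. Critics are positive definite and linear in their weights, and CLFs are locally Lipschitz with sample-to-sample decay. In state dimension $n$, one polynomial critic with $n+2$ weights keeps the method feasible for every plant and every such CLF, and rejects no action that the CLF accepts. No locally Lipschitz critic with $n+1$ weights is always feasible. For even $C^1$ critics, the minimum is the immersion dimension of $\mathbb{RP}^{n-1}\times\mathbb R$ plus two, which is $2n-O(\log n)$. If the critic is designed for a given control-affine plant with $m$ independent input fields, the state dimension drops out: $m+5$ smooth features suffice for all such CLFs. For a stabilizable linear plant with $1\le m<n$ independent unconstrained inputs, the least number of $C^1$ features that reject no such action is exactly $m+3$. The results concern feasibility and stability, not the attained cost.

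*Keywords:* Reinforcement learning control, Lyapunov methods, lower bounds, convex integration

## 1. Introduction

Let a plant

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb U\subseteq\mathbb R^m, \tag{1}$$

be controlled by an actor that relies on a critic

$$\hat J(x,\theta)=\langle\theta,\varphi(x)\rangle \tag{2}$$

with $p$ weights and a locally Lipschitz activation $\varphi:\mathbb R^n\to\mathbb R^p$. Osinenko et al. (2020) update the action and the weights jointly, under constraints built from a known CLF $V$. Their feasibility proof rests on *structure matching* (their Assumption 2): $V=\hat J(\cdot,\theta^\#)$ for some $\theta^\#$.

This ties the critic to the CLF. The activation must be nonsmooth whenever $V$ is. Moreover, no activation matches all CLFs of even one plant, since the powers of a CLF are linearly independent.

Existing approaches:

- (a) keep an exact or approximate match, for instance by adding $V$ to the features (Osinenko et al., 2020; Yaremenko et al., 2022);
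- (b) allow infeasibility and then call a nominal policy (Yaremenko et al., 2022, Algorithm 3);
- (c) assume persistent feasibility, for a different constraint that needs no known CLF (Osinenko, 2026);
- (d) use no such constraints, and approximate the value function only near the current state (Kamalapurkar et al., 2016).

The last idea is the closest to the one used here. None of these works appears to determine how many weights feasibility requires.

The **contribution** of this work is to remove structure matching and to count the weights that remain necessary. An activation is called *lossless* if the constraints accept every action that makes the CLF decay at the prescribed rate. The least size of an activation that is lossless for all CLFs with sample-to-sample decay is as follows.

| Plants | Activations | Least $p$ |
|---|---|---|
| All plants in $\mathbb R^n$ at once | locally Lipschitz | $n+2$ |
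| All plants in $\mathbb R^n$ at once, $n\ge2$ | even, $C^1$ | $\iota_n+2$ |
| One control-affine plant, $m$ independent input fields | smooth | at most $m+5$ |
| One stabilizable linear plant, $1\le m<n$ independent unconstrained inputs | $C^1$ | $m+3$ |
| Non-holonomic integrator | locally Lipschitz | $4$ |

Here $\iota_n$ is the immersion dimension of $\mathbb{RP}^{n-1}\times\mathbb R$. The first two lower bounds hold even for mere feasibility. The constructed critics also admit every action sequence that a critic of any size admits, up to a second-order change of one tolerance (Theorem 8).

The tools are classical. The functions $1,z,\|z\|^2$ are Korovkin's test functions, and the passage from nonnegative functions to maps into a sphere parallels Shashkin's (1962) work on minimal Korovkin systems. Maps that are immersions along a distribution come from Gromov's (1986) convex integration. Immersions of projective spaces have appeared before in motion planning (Farber et al., 2003).

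*Notation.* $\mathcal B_R$ is the closed ball of radius $R$ about the origin. An *annulus* is a set $\mathcal A=\{a\le\|x\|\le b\}$ with $0<a<b$. Smooth means $C^\infty$.

## 2. Preliminaries

The map $f$ is continuous, and locally Lipschitz in $x$ uniformly for $u$ in compact sets. Inputs are held constant over periods of length $\delta$, and $x_k=x(k\delta)$. The prediction of the next state is

$$\hat x^u=x+\delta f(x,u).$$

**Definition 1.** Let $V$ be locally Lipschitz, positive definite and radially unbounded, and let $w$ be continuous and positive definite. An action $u$ is *decaying* at $x$ if

$$V(\hat x^u)-V(x)\le-\tfrac\delta2\,w(x). \tag{3}$$

The pair $(V,w)$ is a *CLF-pair* if, for every annulus $\mathcal A$, there is a compact $\mathbb U_0\subseteq\mathbb U$ such that, for all small $\delta$, every $x\in\mathcal A$ has a decaying action in $\mathbb U_0$.

This is the decay property used by Osinenko et al. (2020, Remark 1) and assumed by Yaremenko et al. (2022). They state it for the true next state, which differs from $\hat x^u$ by $O(\delta^2)$, so the two versions agree up to halving $w$. For $C^1$ or locally semiconcave $V$, it follows from the usual directional derivative condition.

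A *weight set* is a nonempty compact $\Theta\subset\mathbb R^p$ such that, for some $q_1,q_2\in\mathcal K_\infty$,

$$q_1(\|x\|)\le\hat J(x,\theta)\le q_2(\|x\|)\qquad\text{for all }x\in\mathbb R^n,\ \theta\in\Theta. \tag{C4}$$

Osinenko et al. (2020) ask for a positive lower bound at every nonzero $\theta$. This cannot hold for both $\theta$ and $-\theta$, so it is read here as a restriction on the weights. Only activations that have a weight set are considered. In particular, $\varphi(x)\neq0$ for $x\ne0$.

The other constraints of the method, at a state $x$ and a *level* $s$, are

$$\hat J(x,\theta)\le s+\varepsilon_1, \tag{C1}$$

$$V(\hat x^u)\le\hat J(\hat x^u,\theta)+\varepsilon_2, \tag{C2}$$

$$\hat J(\hat x^u,\theta)-\hat J(x,\theta)\le-\tfrac\delta2\,w(x)+\varepsilon_3. \tag{C3}$$

Fix an annulus $\mathcal A$ with inner radius $a$, and put $\bar w=\min_{\mathcal A}w/2$ and $e=\bar w\delta$. The tolerances satisfy

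$$0.3e\le\varepsilon_1\le0.5e,\qquad 0\le\varepsilon_2\le0.1e,\qquad 0\le\varepsilon_3\le0.3e, \tag{4}$$

which covers the ranges of the original analysis.

The method runs as follows. If $\|x_k\|<a$, any action in $\mathbb U_0$ is applied. Otherwise the step is *constrained*: $(u_k,\theta_k)\in\mathbb U_0\times\Theta$ must satisfy (C1)–(C3) at $x_k$. The level is $s_k=\hat J(x_k,\theta_{k-1})$ if the preceding step was constrained, and $s_k=V(x_k)$ otherwise. The latter is the level that initialization with $\theta^\#$ would give. The objective that selects among the solutions is arbitrary.

**Definition 2.** Consider (C1)–(C3) with $s=V(x)$ and zero tolerances.

1. The activation is *feasible* for $(V,w)$ if, for every annulus $\mathcal A$, there are a compact $\mathbb U_0\subseteq\mathbb U$ and a weight set $\Theta$ such that, for all small $\delta$, a solution in $\mathbb U_0\times\Theta$ exists at every $x\in\mathcal A$.
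2. It is *lossless* for $(V,w)$ if, for every annulus $\mathcal A$ and compact $\mathbb U_0\subseteq\mathbb U$, there is a weight set $\Theta$ such that, for all small $\delta$ and all $x\in\mathcal A$, every decaying action in $\mathbb U_0$ is part of such a solution.

Structure matching implies losslessness, which implies feasibility. Zero tolerances make the positive results stronger. The negative results will be proved for all tolerances up to the upper limits in (4).

## 3. Main Results

The first result checks that feasibility can take the place of structure matching. Its proof adapts the estimates of Osinenko et al. (2020).

**Theorem 1.** *Let $\varphi$ be feasible for a CLF-pair $(V,w)$, and let $0<r<R$. There are $\mathcal A$, $\mathbb U_0$, $\Theta$ and $T$ such that the following holds for all small $\delta$, all tolerances (4) and all $x_0\in\mathcal B_R$. Whichever solutions are selected, every constrained step has a solution, the trajectory is uniformly bounded, and $x(t)\in\mathcal B_r$ for $t\ge T$.*

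**Proof.** Put $\mu=\min_{\|x\|\ge r/2}V$ and $H=\max_{\mathcal B_R}V$. Choose $0<a<r/4$ with $V\le\mu/2$ on $\mathcal B_{2a}$, and $b>R$ with $V>H+\mu$ outside $\mathcal B_b$. Take $\mathbb U_0$ and $\Theta$ from Definition 2, or any larger compact input set and weight set.

Let $\delta$ be so small that $e\le\mu$ and the state moves by at most $a$ during any step from $\mathcal B_b$. The prediction error is $O(\delta^2)$. We may therefore also assume that replacing the prediction by $x_{k+1}$ changes $V$ and each $\hat J(\cdot,\theta)$, $\theta\in\Theta$, by at most $0.1e$.

Suppose that $x_k\in\mathcal A$ and $V(x_k)\le s_k+0.3e$. Since $\varepsilon_1\ge0.3e$, Definition 2 provides a solution. For any solution, $s^+=\hat J(x_{k+1},\theta_k)$ satisfies

$$s^+\le s_k+\varepsilon_1-e+\varepsilon_3+0.1e\le s_k-0.1e,$$

$$V(x_{k+1})\le s^++\varepsilon_2+0.2e\le s^++0.3e.$$

Each run of constrained steps starts at a level $s_k=V(x_k)\le H$. By induction, it remains solvable and its sampled states stay in $\mathcal B_b$.

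Levels are nonnegative, so a state with $\|x_k\|<a$ occurs by time $T=10H/\bar w$. Every later run starts in $\mathcal B_{2a}$, at a level of at most $\mu/2$. From then on $V(x_k)<\mu$, whence $\|x_k\|<r/2$ and $\|x(t)\|<r$. ∎

The constructions use a standard way of flattening a map at the boundary of its domain.

**Lemma 2.** *Let $O\subset\mathbb R^n$ be open. Let $F:O\to\mathbb R^q$ and $d:O\to(0,\infty)$ be smooth, with $d\to0$ at each boundary point of $O$. There is a smooth $\chi\in\mathcal K_\infty$, with $\chi'>0$ on $(0,\infty)$, such that $\chi(d)F$ extended by zero is smooth on $\mathbb R^n$.*

**Proof.** Take smooth unbounded functions $\chi_j$ that vanish on $[0,1/j]$ and have a positive derivative beyond. Each $\chi_j(d)F$ vanishes near $\partial O$, so it extends smoothly by zero. Choose $c_j>0$ so that $c_j\chi_j$ on $[0,j]$ and $c_j\chi_j(d)F$ on $\mathcal B_j$ have $C^j$-norms below $2^{-j}$. Put $\chi=\sum_jc_j\chi_j$. ∎

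Now let $h:\mathbb R^n\setminus\{0\}\to\mathbb R^q$ be a smooth map that detects every motion of the plant:

$$Dh(x)f(x,u)\ne0\quad\text{whenever }x\ne0\text{ and }f(x,u)\ne0. \tag{5}$$

Associate with it the activation with $q+2$ components

$$\varphi_h(x)=\sigma(x)\,\bigl(1,\ h(x),\ \|h(x)\|^2\bigr). \tag{6}$$

Here $\sigma(x)=\chi(\|x\|)$ is given by Lemma 2, so that $\varphi_h$ is smooth on $\mathbb R^n$. If $h$ is smooth at the origin, take $\sigma(x)=\|x\|^2$.

**Lemma 3.** *Assume (5). For every annulus $\mathcal A$, compact $\mathbb U_0\subseteq\mathbb U$ and $L\ge1$, the activation $\varphi_h$ has a convex weight set $\Theta$ with the following property for all small $\delta$. If $x\in\mathcal A$, $u\in\mathbb U_0$ and*

$$\|f(x,u)\|\ge1/L,\qquad 1/L\le j_0\le L,\qquad |j_1-j_0|\le L\delta,$$

*then some $\theta\in\Theta$ gives $\hat J(x,\theta)=j_0$ and $\hat J(\hat x^u,\theta)=j_1$. In particular, $\varphi_h$ is lossless for every CLF-pair.*

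**Proof.** The pairs $(x,u)$ in question form a compact set on which $Dh\,f\ne0$. Hence the norm of $\Delta=h(\hat x^u)-h(x)$ lies between two fixed positive multiples of $\delta$, for small $\delta$.

Put $c_0=j_0/\sigma(x)$, $c_1=j_1/\sigma(\hat x^u)$ and $t=(c_1-c_0)/\|\Delta\|$. There are constants $\kappa,K>0$, independent of $x,u,j_0,j_1$ and $\delta$, with $\kappa\le c_0\le K$ and $|t|\le K$. Define

$$\gamma=\frac{(K+1)^2}{\kappa},\qquad \beta=(t-\gamma\|\Delta\|)\frac{\Delta}{\|\Delta\|},$$

$$Q(z)=c_0+\langle\beta,z-h(x)\rangle+\gamma\|z-h(x)\|^2.$$

Then $Q(h(x))=c_0$ and $Q(h(\hat x^u))=c_1$. For small $\delta$ we have $\|\beta\|\le K+1$, and so

$$Q\ge c_0-\frac{\|\beta\|^2}{4\gamma}\ge\frac{3\kappa}4\quad\text{on }\mathbb R^q.$$

The coefficients of $Q$ in the basis $1,z,\|z\|^2$ form the required $\theta$. Its norm is bounded by a uniform constant $\bar\theta$. Let $\Theta$ consist of all $\theta$ with $\|\theta\|\le\bar\theta$ whose polynomial is at least $\kappa/2$ everywhere. This set is compact and convex, and (C4) follows from $\kappa\sigma/2\le\hat J\le\bar\theta\|\varphi_h\|$.

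For the last claim, a decaying action has $\|f(x,u)\|\ge\bar w/L_V$, where $L_V$ is a local Lipschitz constant of $V$. Take $L$ large, $j_0=V(x)$ and $j_1=V(\hat x^u)$. Then (C1) and (C2) hold with equality, and (C3) is (3). ∎

The lower bounds come from directions in which no nonnegative critic can fall quickly. Let

$$\Theta_+=\{\theta:\hat J(\cdot,\theta)\ge0\}.$$

Suppose that $\varphi$ is differentiable at $x\neq0$, and put $S_x=\mathbb R\varphi(x)+\operatorname{range}D\varphi(x)$. Call $v\in\mathbb R^n$ *blind* at $x$ if, for some $C$,

$$|\langle\theta,D\varphi(x)v\rangle|\le C\,\hat J(x,\theta)\qquad\text{for all }\theta\in\Theta_+. \tag{7}$$

The blind directions form a linear subspace.

**Lemma 4.**

*i) If $D\varphi(x)v\in\mathbb R\varphi(x)$, then $v$ is blind.*

*ii) Unless all directions are blind, some nonzero $\theta\in\Theta_+$ is orthogonal to $S_x$. The blind subspace has codimension at most $\max\{p-2,0\}$.*

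*iii) Let $v=f(x,u)$ be blind. Let $(V,w)$ be a CLF-pair with $V$ differentiable at $x$ and $\nabla V(x)^\top v<0$. Then there is a CLF-pair $(V^M,\tilde w)$ for which $u$ is decaying at $x$ for all small $\delta$, but is rejected: for every weight set and all small $\delta$, no weights satisfy (C1) and (C3) with this $u$ and $s=V(x)^M$. This holds even with the largest tolerances in (4), on any annulus containing $x$.*

**Proof.** Part i) is immediate.

For ii), suppose that $\hat J(x,\cdot)$ is positive on the unit sphere of the closed cone $\Theta_+$. Then compactness makes all directions blind. Otherwise, a nonnegative critic with $\theta\ne0$ vanishes at $x$. Its gradient vanishes there too, so $\theta\perp S_x$. In that case $S_x/\mathbb R\varphi(x)$ has dimension at most $p-2$, and i) gives the codimension bound.

For iii), multiply $w$ by a constant in $(0,1]$ so that $\nabla V(x)^\top v\le-w(x)$. Then $u$ is decaying for small $\delta$. Take a positive integer $M>8CV(x)/w(x)$ and put $\tilde w=\frac M2V^{M-1}w$. Uniformly on each annulus,

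$$\bigl(V-\tfrac\delta2w\bigr)^M=V^M-\delta\tilde w+O(\delta^2).$$

Thus, for small $\delta$, actions that are decaying for $(V,w)$ are decaying for $(V^M,\tilde w)$. The latter is therefore a CLF-pair.

Suppose that (C1) and (C3) were solvable along a sequence $\delta\to0$. We have $\varepsilon_1\to0$ and $\varepsilon_3\le0.15\,\delta\tilde w(x)$. A limit point $\theta\in\Theta_+$ of the weights would satisfy

$$\hat J(x,\theta)\le V(x)^M,\qquad \langle\theta,D\varphi(x)v\rangle\le-\tilde w(x)/4.$$

By (7), this gives $Mw(x)/8\le CV(x)$, contrary to the choice of $M$. ∎

These lemmas settle the case of a critic chosen before the plant is known.

**Theorem 5.** *The activation*

$$\varphi(x)=\|x\|^2\,\bigl(1,\ x_1,\dots,x_n,\ \|x\|^2\bigr)$$

*with $n+2$ weights is lossless for every plant (1) and every CLF-pair. Every locally Lipschitz activation with $p\le n+1$ is infeasible for some stable linear plant and some CLF-pair of even polynomials.*

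**Proof.** The first claim is Lemma 3 with $h(x)=x$.

Let $p\le n+1$. By Rademacher's theorem, $\varphi$ is differentiable at some $x\ne0$. By Lemma 4 ii), there is a blind direction $v\ne0$ at $x$.

If $v$ is parallel to $x$, rescale it to $v=-x$ and put $A=-I$. Otherwise define $Ax=v$ and $Av=-x-v$, and let $A=-I$ on a complement of their span. In both cases $A$ is Hurwitz and $Ax$ is blind.

Solve $A^\top P+PA=-I$. Then $V(y)=y^\top Py$ and $w(y)=\|y\|^2$ form a CLF-pair for the plant $f(y,u)=Ay$. All actions give the same velocity, so Lemma 4 iii) rejects all of them at $x$. ∎

Critics are often built from monomials of even degree. This restriction can almost double their size, although the offending CLFs above are themselves even.

Let $\iota_n$ be the least $q$ for which there is an even smooth immersion $\mathbb R^n\setminus\{0\}\to\mathbb R^q$. Equivalently, it is the least $q$ such that $\mathbb{RP}^{n-1}\times\mathbb R$ immerses in $\mathbb R^q$.

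**Theorem 6.** *Let $n\ge2$. The least size of an even $C^1$ activation that is feasible for all plants and CLF-pairs is $\iota_n+2$. This size is attained by a smooth lossless activation. Moreover,*

$$2n-6\log_2n<\iota_n+2\le2n.$$

*The size equals $2n$ if $n-1$ is a power of two, and $n+2$ if $n=2,4,8$.*

**Proof.** Lemma 3, applied to an even immersion $h$, gives the construction.

Conversely, let $\varphi$ be even, $C^1$ and always feasible. By the proof of Theorem 5, it has no nonzero blind direction at any $x\neq0$. Blindness depends only on the span of the components of $\varphi$, so we may delete components until they are linearly independent. By Lemma 4 i), the map

$$(t,v)\mapsto t\varphi(x)+D\varphi(x)v \tag{8}$$

is injective for each $x\ne0$. By Lemma 4 ii), its range $S_x$ is orthogonal to some nonzero $\theta_x\in\Theta_+$.

Put $c=\int\varphi\varrho\,dx$, where $\varrho>0$ is continuous and decays fast enough. Independence gives $\langle\theta,c\rangle>0$ for every nonzero $\theta\in\Theta_+$. Hence $c\notin S_x$ for all $x\neq0$.

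Let $\Pi$ be the orthogonal projection onto $c^\perp$. The map (8) stays injective after composition with $\Pi$. Therefore

$$\psi=\Pi\varphi/\|\Pi\varphi\|$$

is an even $C^1$ immersion of $\mathbb R^n\setminus\{0\}$ into the sphere $S^{p-2}$. In particular, $p-2\ge n$.

The compact set $\psi(S^{n-1})$ has measure zero in $S^{p-2}$, so the image of a thin shell around $S^{n-1}$ misses a point. Project stereographically from that point, and mollify with an even kernel on a thinner shell. A radial reparametrization then yields an even smooth immersion $\mathbb R^n\setminus\{0\}\to\mathbb R^{p-2}$. Thus $p\ge\iota_n+2$.

The numerical claims follow from known results.

- Every $k$-manifold with $k\ge2$ immerses in $\mathbb R^{2k-1}$ (Whitney, 1944). Hence $\iota_n\le2n-2$ for $n\ge3$. For $n=2$, use the complex map $z\mapsto z^2$.

- The total Stiefel–Whitney class of $\mathbb{RP}^{n-1}\times\mathbb R$ is $(1+\zeta)^n$ in $\mathbb F_2[\zeta]/(\zeta^n)$ (Milnor and Stasheff, 1974). If $n-1$ is a power of two, its inverse is $(1+\zeta)^{n-2}$. The normal bundle of an immersion then has rank at least $n-2$, so $\iota_n\ge2n-2$.

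- A parallelizable $k$-manifold immerses in $\mathbb R^{k+1}$ (Hirsch, 1959), and its normal line bundle is trivial by orientability. This applies to $\mathbb{RP}^1$, $\mathbb{RP}^3$ and $\mathbb{RP}^7$, and gives $\iota_n=n$ for $n=2,4,8$.

- Let $\alpha(j)$ count the ones in the binary expansion of $j\geq1$. Davis (1984) proved that $\mathbb{RP}^{2(j+\alpha(j)-1)}$ does not immerse in $\mathbb R^{4j-2\alpha(j)}$. Put $\ell=\lfloor\log_2n\rfloor$ and $j=\lceil n/2\rceil-\ell$. If $j\ge1$, then $\alpha(j)\le\ell$ and $2(j+\alpha(j)-1)\le n-1$, so $\iota_n>2n-6\ell$. If $j\le0$, this inequality is trivial. ∎

The method is model-based, so the activation may also be designed for the plant at hand. Its size is then governed by the number of inputs.

**Theorem 7.** *Let $f(x,u)=f_0(x)+G(x)u$, where $f_0,G$ are locally Lipschitz and $G(x)$ has rank $m$ for all $x\ne0$.*

*i) There is a smooth activation with at most $m+5$ weights that is lossless for every CLF-pair. If $f_0=0$, then $m+3$ weights suffice.*

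*ii) Let $\mathbb U=\mathbb R^m$, and suppose that a CLF-pair with $V\in C^1$ exists. Suppose that $f_0(x)\in\operatorname{range}G(x)$ holds at some $x^*\ne0$ and fails at points arbitrarily close to $x^*$. Then every $C^1$ activation that is lossless for all CLF-pairs has $p\ge m+3$.*

*iii) For a stabilizable linear plant with $\mathbb U=\mathbb R^m$ and $1\le m<n$, the least size of such a $C^1$ activation is exactly $m+3$. It is attained by polynomials of degree at most six.*

Part i) uses the $C^0$-dense h-principle for open ample relations (Gromov, 1986, Section 2.4; see also Eliashberg and Mishachev, 2002, Chapter 18) in the following form.

> Let $O\subseteq\mathbb R^n$ and $\mathcal R\subseteq O\times\mathbb R^{q\times n}$ be open. Assume that, for all $x\in O$, all matrices $A_0$ and all $\xi\ne0$, each connected component of $\{b\in\mathbb R^q:(x,A_0+b\xi^\top)\in\mathcal R\}$ has convex hull $\mathbb R^q$. Assume also that $\mathcal R$ contains the graph of a continuous matrix field on $O$. Then, for any continuous $h_0:O\to\mathbb R^q$ and $\eta:O\to(0,\infty)$, there is a smooth $h$ with $(x,Dh(x))\in\mathcal R$ and $\|h(x)-h_0(x)\|<\eta(x)$ on $O$.

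**Proof of i).** First recall a consequence of this principle. Let $F:O\to\mathbb R^{n\times k}$ be continuous and of rank $k$. Take $q=k+1$ and the open relation

$$\mathcal R=\{(x,A):\operatorname{rank}AF(x)=k\}. \tag{9}$$

It contains the graph of $F^\top$ with a zero row appended.

Fix $x,A_0,\xi$ and put $E=\operatorname{range}F(x)$. If some nonzero $v\in E$ has $A_0v=0$ and $\xi^\top v=0$, the set of admissible $b$ is empty. Otherwise its complement is

$$\{-A_0v:\ v\in E,\ \xi^\top v=1\},$$

which is empty or an affine subspace of codimension at least two. The admissible set is then connected and has convex hull $\mathbb R^q$. So the principle applies to (9).

With $F=G$, it gives a smooth $h_1:\mathbb R^n\setminus\{0\}\to\mathbb R^{m+1}$ such that $Dh_1G$ has rank $m$. At each state, $Dh_1$ annihilates at most one velocity $f_0+Gu$. If it does, that velocity is

$$X=f_0-G\,(Dh_1G)^+Dh_1f_0,$$

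where $^+$ denotes the pseudoinverse. The field $X$ is continuous on $\mathbb R^n\setminus\{0\}$. It remains to detect $X$ on the open set $O=\{x\ne0:X(x)\ne0\}$.

Let $d_0$ be the distance to $\mathbb R^n\setminus O$. Apply the principle to (9) with $F=X$, $h_0=(d_0,0)$ and $\eta=d_0/2$. This gives a smooth map $(d,t):O\to\mathbb R^2$ with

$$D(d,t)X\ne0,\qquad d_0/2<d<3d_0/2.$$

By Lemma 2, $h_2=\chi(d)(1,t)$ extends smoothly by zero for a suitable $\chi$. The planar map $(d,t)\mapsto\chi(d)(1,t)$ has Jacobian determinant $\chi\chi'>0$. Hence $Dh_2X\neq0$ on $O$.

Thus $h=(h_1,h_2)$ satisfies (5) with $q=m+3$, and Lemma 3 gives $m+5$ weights. If $f_0=0$, then $O$ is empty and $h_1$ alone suffices.

**Proof of ii).** We first show that the gradient of the CLF can be changed at a point. Let $x\ne0$ and $\xi\in\mathbb R^n$ satisfy

$$\|G(x)^\top\xi\|<\|G(x)^\top\nabla V(x)\|. \tag{10}$$

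Choose a closed ball $\mathcal N$ about $x$, not containing the origin, on which (10) holds. Let $\beta:\mathbb R^n\to[0,1]$ be smooth, equal to one near $x$, and supported in the interior of $\mathcal N$. Put

$$V_\tau(y)=V(y)+\tau\beta(y)\sin\bigl(\xi^\top(y-x)/\tau\bigr).$$

Then $\nabla V_\tau(x)=\nabla V(x)+\xi$. For small $\tau>0$, the function $V_\tau$ is positive definite, and (10) gives $G^\top\nabla V_\tau\ne0$ on $\mathcal N$.

For large $\lambda$, the action $-\lambda G^\top\nabla V_\tau$ gives $\nabla V_\tau^\top f\le-w$ on $\mathcal N$, and so is decaying there for small $\delta$. Outside $\mathcal N$, the old decaying actions still work for small $\delta$. So $(V_\tau,w)$ is a CLF-pair.

The velocities at $x^*$ fill $\operatorname{range}G(x^*)$. Since $V$ decays there, $G^\top\nabla V\ne0$ at and near $x^*$. Losslessness and Lemma 4 iii) now have two consequences.

1. No nonzero $v\in\operatorname{range}G(x^*)$ is blind at $x^*$. Indeed, a small $\xi$ makes $(\nabla V+\xi)^\top v\ne0$, and both $v$ and $-v$ are velocities.
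2. At $x$ near $x^*$, no velocity $v\notin\operatorname{range}G(x)$ is blind. Indeed, some $\xi$ with $G(x)^\top\xi=0$ makes $(\nabla V+\xi)^\top v<0$.

By the first consequence and Lemma 4 i), the vector $\varphi$ and the $m$ columns of $D\varphi\,G$ are independent at $x^*$. They remain independent at a nearby $x$ with $f_0(x)\notin\operatorname{range}G(x)$.

At this $x$, the vector $D\varphi\,f_0$ lies outside their span, because otherwise some velocity $f_0+Gu$ would be blind. Hence $\dim S_x\ge m+2$. Not all directions are blind at $x$, so Lemma 4 ii) gives $\dim S_x\le p-1$.

**Proof of iii).** Write $f=Ax+Bu$, and choose $K$ and $P\succ0$ with

$$(A+BK)^\top P+P(A+BK)\prec0.$$

Since $A+BK$ is invertible, the subspace $\{x:Ax\in\operatorname{range}B\}$ has dimension $m$. So ii) applies with $V=x^\top Px$.

For the upper bound, put

$$\Pi=I-B(B^\top PB)^{-1}B^\top P,\qquad h(x)=\bigl(B^\top Px,\ (\Pi Ax)^\top P\,\Pi Ax\bigr)\in\mathbb R^{m+1}.$$

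Let $v=Ax+Bu\ne0$, and suppose that the first $m$ components do not detect it, that is, $B^\top Pv=0$. Then $v=\Pi v=\Pi Ax$ and $v^\top P\Pi=v^\top P$. The derivative of the last component along $v$ is

$$2v^\top P\Pi Av=2v^\top P(A+BK)v<0.$$

Thus (5) holds, and Lemma 3 applies with $\sigma=\|x\|^2$. ∎

One might expect a larger critic to leave the actor more freedom. The final result combines the stability guarantee with a comparison against critics of any size.

**Theorem 8.** *Let $h$ satisfy (5), as in the constructions of Theorems 5–7, and let $(V,w)$ be any CLF-pair. Then the conclusion of Theorem 1 holds for $\varphi_h$.*

*Moreover, fix $\mathcal A$, $\mathbb U_0$ and any other activation with a weight set. There are a weight set for $\varphi_h$ and a constant $C$ such that, for all small $\delta$ and all tolerances (4), the following holds. Every sequence of actions admitted by the other critic, along a run of constrained steps in $\mathcal A$, is admitted by $\varphi_h$ from the same initial level, with $\varepsilon_1$ replaced by $\varepsilon_1+C\delta^2$.*

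**Proof.** The first claim follows from Lemma 3 and Theorem 1.

Let $W_k$ be the other critic with its weights at step $k$. Near $\mathcal A$, these functions are uniformly Lipschitz, bounded, and bounded away from zero. By (C3) and (4),

$$W_k(\hat x_k^{u_k})-W_k(x_k)\le-0.7\bar w\delta,$$

so the speeds $\|f(x_k,u_k)\|$ have a uniform positive lower bound.

Lemma 3 therefore gives weights $\theta_k$ such that $\hat J(\cdot,\theta_k)$ agrees with $W_k$ at $x_k$ and at its prediction. Constraints (C2), (C3) and the left side of (C1) are unchanged. The next level changes by $O(\delta^2)$, since $x_{k+1}$ is within $O(\delta^2)$ of the prediction. ∎

## 4. Case study and discussion

Take the non-holonomic integrator

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2-x_2u_1,\qquad u\in[-1,1]^2.$$

It has no $C^1$ CLF, but it has the locally semiconcave CLF

$$V(x)=x_1^2+x_2^2+2x_3^2-2|x_3|\sqrt{x_1^2+x_2^2}$$

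(see Clarke, 2011). Structure matching therefore excludes every smooth activation, whatever its size. Osinenko et al. (2020) use the four summands of $V$ as features.

The map $h(x)=(x_1,x_2)$ satisfies (5), because $Dh\,f=u$. Hence the four polynomials

$$\varphi(x)=\|x\|^2\,\bigl(1,\ x_1,\ x_2,\ x_1^2+x_2^2\bigr)$$

are lossless for this CLF and for every other CLF-pair of the plant.

Three locally Lipschitz features cannot do the same. Let $p\le3$, and pick a point $x$ with $x_3\neq0$ and $(x_1,x_2)\ne0$ at which $\varphi$ is differentiable. The blind subspace has codimension at most one, so it meets the plane spanned by the velocities in a line at least. Choose $v\neq0$ on that line so small that both $v$ and $-v$ are velocities.

If $\nabla V(x)^\top v=0$, add to $V$ a $C^1$-small smooth function, supported near $x$, that makes this derivative nonzero. Decaying actions remain decaying after $w$ is halved, so the result is still a CLF-pair. Lemma 4 iii) now applies to $v$ or to $-v$. The least lossless size is therefore exactly four.

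These results have several limits.

- The CLF must still be known, since it enters (C2) and the initial level.
- The weight bound and the sampling period depend on the CLF and the annulus. The weights may be large and may jump between samples.
- The features in Theorem 7 i) come from convex integration and may oscillate rapidly.
- The lower bounds take the pair $(V,w)$ and the initial level $V(x_0)$ as prescribed. For a single plant they concern losslessness, and a smaller critic might stay feasible by rejecting some decaying actions.
- No claim is made that minimizing the Bellman error selects good actions among the admitted ones.

## 5. Conclusion

For CLFs with sample-to-sample decay, the stability guarantee of the constrained actor-critic method does not need a critic that represents the CLF. Among positive-definite critics that are linear in their weights, exactly $n+2$ weights are needed to serve all plants, and exactly $\iota_n+2$ if the critic is even and $C^1$. For one control-affine plant with independent input fields, $m+5$ weights suffice in every state dimension. Whether this can always be lowered to $m+3$, the exact value for the linear plants of Theorem 7 iii), is left open.
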